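# ON THE OPTIMAL RATE OF LEARNING A PRESCRIBED SADDLE POINT OF 2-PERSON ZERO-SUM GAME

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Two players who repeat a zero-sum game, seeing only their own choices and noisy payoffs, can learn optimal strategies. Tanaka and Homma [1], following Nazin and Poznyak [2], proved more. Their regularized algorithm converges with probability one (w. p. 1) and in mean square to one definite saddle point, even when the game has many. For power sequences of parameters, their Theorem 3 bounds the mean squared distance to that point by $n^{-1/3}$ at best.

Later work has mainly studied the duality gap of the strategies played. Its rate was improved from $n^{-1/8}$ [3] to $n^{-1/4}$ [4], [5], and to $n^{-1/2}$ when the opponent's choices are observed [6]. But a small gap does not tell which saddle point is approached, or how fast. For a related algorithm in monotone games, the rate of approach to the equilibrium of least norm is left open in [7]. Also, the lower bound of [4] is meant for players who do not communicate, and its authors note that bits could be passed through the choice of strategies.

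In this paper we find how fast a prescribed saddle point can be learned by any algorithm, signalling included. A rule for selecting a saddle point divides the payoff matrices into finitely many strata, each of order 0, 1, 2 or 3. On strata of order 1, 2 and 3, we show that the optimal rates of convergence w. p. 1 are, up to logarithmic factors,

$$n^{-1/3},\qquad n^{-1/4},\qquad n^{-1/(3+\sqrt3)},$$

respectively. On strata of order 0 the first rate is attainable. One algorithm attains all these rates, assuming only finite second moments.

Each exponent is the exact one for a classical rule. The first belongs to a proper equilibrium. The second belongs to least norm, maximum entropy and the limit point of [1], for which the optimal mean squared error is $n^{-1/2+o(1)}$. The third belongs to minimax regret. Thus $1/(3+\sqrt3)=0.2113\cdots$ is the best exponent valid for all selection rules of the class defined below.

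Our lower bounds build on ideas of Hadar, Liu, Polyanskiy and Shayevitz [8] and Liu [9] on estimating a correlation under limited communication. Our algorithm uses three known devices: signalling through play, as in multiplayer bandits [10]; choosing the smallest closed hypothesis consistent with the data, in the spirit of [11]; and the median of means [12].

## 2. Formulation of the problem

Players I and II have $m$ and $l$ pure strategies. In round $n$ they choose mixed strategies $p[n]$ and $q[n]$, from which pure strategies $x_n$ and $y_n$ are drawn independently. Given the past and $(x_n,y_n)=(i,j)$, the payoffs $\xi[n],\eta[n]$ have a law depending only on $(i,j)$, with

$$\mathrm E[\xi\mid i,j]=-\mathrm E[\eta\mid i,j]=r_{ij},\qquad \mathrm E[\xi^2+\eta^2\mid i,j]<\infty. \tag{1}$$

Neither $A=(r_{ij})$ nor these laws are known. The payoffs are called *binary* if $\xi=-\eta\in\{b,-b\}$ for a constant $b>\max|r_{ij}|$.

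In a *learning algorithm*, $p[n]$ is a measurable function of the record $(x_t,\xi[t])_{t<n}$, and $q[n]$ is one of $(y_t,\eta[t])_{t<n}$. The lower bounds also allow private and common random numbers.

Let $P^*(A)$ and $Q^*(A)$ be the sets of optimal strategies. Consider a map

$$\sigma(A)=(p^*,q^*)\in P^*(A)\times Q^*(A),\qquad A\in\mathbb R^{m\times l},$$

and denote the supports of $p^*$ and $q^*$ by $R$ and $K$. We call $\sigma$ a *selection rule* if it satisfies the following conditions.

(A) $\sigma$ is definable in an o-minimal expansion of the real field.

(B) Whenever all rows of $A$ with numbers in $R$ coincide, $p^*$ is determined by $R$; likewise for the columns and $q^*$.

Condition (A) holds for every map described by finitely many arithmetic operations, exponentials, logarithms, inequalities and quantifiers over real numbers [14]. Condition (B) only says that weight is divided among identical strategies in a fixed manner. The players agree on $\sigma$ in advance, and their error is

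$$d[n]=\|(p[n],q[n])-\sigma(A)\|,$$

with the Euclidean norm.

We shall treat three examples. Here $\mathbf 1$ is the vector of ones.

*Proper rule.* The strategy $p^*$ maximizes lexicographically the coordinates of $A^Tp$ arranged in increasing order, and $q^*$ does the same for $-Aq$. Such pairs are exactly the proper equilibria [15].

*Regularized rule.* Let $\mu\geqq0$. Let $h_1,h_2$ be definable, continuous, strictly convex functions on the two simplices, of class $C^2$ in their interiors. Put

$$p^*=\operatorname*{argmin}_{p\in P^*(A)}\{h_1(p)-\mu\,p^TA\mathbf 1\},\qquad q^*=\operatorname*{argmin}_{q\in Q^*(A)}\{h_2(q)+\mu\,\mathbf 1^TAq\}. \tag{2}$$

This includes least norm and maximum entropy. We show in Section 6 that it also includes the limit point of [1].

*Minimax regret rule.* Following the criterion of Savage [16], $p^*$ minimizes $\max_j\{\max_i r_{ij}-(A^Tp)_j\}$ over $P^*(A)$, and $q^*$ is defined symmetrically.

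In the first and third rules, ties go to the lexicographically greatest strategy. All three rules satisfy (A). They also satisfy (B): if the rows in $R$ coincide, then $R$ is a single point for the first and third rules, while for the second $p^*$ minimizes $h_1$ over the face spanned by $R$.

## 3. Order of a selection rule

For a given $A$, define linear maps of a matrix $H=(h_{ij})$ by

$$\begin{aligned}
\Lambda_0H&=\big((Hq^*)_i,\ i\in R;\ \ (H^Tp^*)_j,\ j\in K\big),\\
\Lambda_1H&=(Hq^*,\ H^Tp^*),\\
\Lambda_2H&=(h_{ij};\ i\in R\text{ or }j\in K),\\
\Lambda_3H&=H.
\end{aligned}\tag{3}$$

Their kernels decrease. The entries with $i\notin R$ and $j\notin K$ are called *corner entries*.

LEMMA 1. *There is a finite chain of closed sets $\mathbb R^{m\times l}=X_0\supset X_1\supset\cdots$, ending with the empty set, such that each $X_\nu\setminus X_{\nu+1}$ is a $C^2$ submanifold with finitely many connected components. On each component $M$, the map $\sigma$ is $C^2$ and the following are constant:*

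(*a*) *the supports $R,K$, and the relations $<,=,>$ among the entries of $A$, among the coordinates of $A^Tp^*$, and among those of $Aq^*$;*

(*b*) *the ranks of $d\sigma$, $\Lambda_k$ and $(d\sigma,\Lambda_k)$ on the tangent space $T_AM$, for $k=0,\cdots,3$.*

PROOF. We use two standard facts [13]. A definable set has a finite partition into connected $C^2$ cells, compatible with finitely many given definable sets, on which a given definable map is $C^2$. For a nonempty definable set $Y$, the set $\overline Y\setminus Y$ has smaller dimension than $Y$.

Suppose that $X_\nu$ is closed, definable and of dimension $e$. Partition it into cells on which $\sigma$ is $C^2$ and the data (*a*) are constant. The ranks (*b*) are definable functions on each cell, so a further partition makes them constant on the cells of dimension $e$. Let $X_{\nu+1}$ be the closure of the union of the cells of smaller dimension and of the sets $\overline Y\setminus Y$, where $Y$ runs over all cells. Then $\dim X_{\nu+1}<e$. Near each point of $X_\nu\setminus X_{\nu+1}$, the set $X_\nu$ coincides with one cell of dimension $e$. Induction completes the proof.

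We fix such a chain and call the components $M$ *strata*. The *order* of $M$ is the least $k$ such that

$$H\in T_AM,\quad \Lambda_kH=0\quad\Longrightarrow\quad d\sigma(H)=0. \tag{4}$$

By (*b*), it does not depend on $A\in M$. With the orders we associate the exponents

$$a_0=a_1=\frac13,\qquad a_2=\frac14,\qquad a_3=\frac1{3+\sqrt3}.$$

For $a=a_3$ and $\gamma=\sqrt3-1$, we have

$$\gamma(1-a)=1-2a,\qquad \gamma(1-2a)=2a. \tag{5}$$

These identities have the following informal meaning. Players who stay within $t^{-a}$ of $\sigma(A)$ in round $t$ can exchange about $n^{1-2a}$ bits in $n$ rounds. To estimate a corner entry, they look for rounds in which both made a rare choice, and this is cheapest in the early rounds. The available bits suffice to list one player's rare choices in the first $n^\gamma$ rounds. The list contains about $n^{2a}$ coincidences, which give the accuracy $n^{-a}$.

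LEMMA 2. *Let $A$ lie in a stratum $M$ of order at most $k$. There is a constant $C$ such that, for all $B\in M$ near $A$,*

$$\|\sigma(B)-\sigma(A)\|\leqq C\|\Lambda_k(B-A)\|, \tag{6}$$

*where $\Lambda_k$ is formed at $A$.*

PROOF. By the rank theorem, $M$ has coordinates $B=B(w,u)$ centred at $A$ in which $\sigma$ depends only on $w$ and has injective derivative in $w$. Put $g(w,u)=\Lambda_k(B(w,u)-A)$.

On the submanifold $w=0$, the map $\sigma$ is constant and the tangent space is the kernel of $d\sigma$. Hence $g(0,\cdot)$ has the constant rank $\operatorname{rank}(d\sigma,\Lambda_k)-\operatorname{rank}d\sigma$. By the rank theorem again, we may take $u=(u',u'')$ so that $g(0,0,u'')=0$ and the derivative of $g$ in $u'$ is injective at the origin.

The derivative in $(w,u')$ is then also injective at the origin. Indeed, a null vector has zero $w$-component by (4), and hence zero $u'$-component. By continuity of the derivative, there is $c>0$ such that near the origin

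$$\|g(w,u',u'')\|=\|g(w,u',u'')-g(0,0,u'')\|\geqq c\|(w,u')\|.$$

Since $\|\sigma(B)-\sigma(A)\|\leqq C\|w\|$, this proves (6).

## 4. Learning algorithm

Play is divided into epochs $s=1,2,\cdots$. Epoch $s$ consists of $2(m+l)+5$ blocks of $N=2^s$ rounds. Put

$$\varepsilon_s(a)=\min\{1/2,\ s^4N^{-a}\}.$$

The players enter an epoch with mixed strategies $\bar p,\bar q$, called *centres*, which are arbitrary in the first epoch. For an amplitude $\varepsilon$, player I forms

$$p^\circ=(1-\varepsilon)\bar p+\frac{\varepsilon}{m}\mathbf 1,\qquad p^{(i)}=(1-\varepsilon)p^\circ+\varepsilon\mathbf e_i,$$

where $\mathbf e_i$ is the $i$-th unit vector. Player II forms $q^\circ,q^{(j)}$ likewise. They play $p^\circ,q^\circ$ unless told otherwise. We describe three operations for player I. Those for player II are symmetric, with $-\eta$ in place of $\xi$.

*Measurement.* Take $L\geqq s^2$ independent, identically distributed variables with second moment at most $v$. Form $s^2$ groups of size $\lfloor L/s^2\rfloor$ and take the median of the group means. By the inequalities of Chebyshev and Hoeffding, this estimate of the mean has

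$$\text{error}\leqq3s\sqrt{v/L}\quad\text{with probability at least }1-e^{-s^2/8}. \tag{7}$$

When a fixed pair $(p^\circ,q)$ is played for $L$ rounds, player I applies this to the variables $1\{x_t=i\}\xi[t]/p_i^\circ$. He thus measures $(Aq)_i$ with error at most $Cs/\sqrt{Lp_i^\circ}$.

*Survey* ($1+m+l$ blocks). In the first block $(p^\circ,q^\circ)$ is played. Then each pair $(p^\circ,q^{(j)})$ and each pair $(p^{(i)},q^\circ)$ is played for one block. Let $f^{\rm I}$ and $f^{(j)}$ be the measurements of $Aq^\circ$ and $Aq^{(j)}$. Let $A^{\rm I}$ be the matrix with columns $(f^{(j)}-(1-\varepsilon)f^{\rm I})/\varepsilon$. If the measurements obey the bound in (7), then

$$\|f^{\rm I}-Aq^\circ\|\leqq\frac{Cs}{\sqrt{N\varepsilon}},\qquad |A^{\rm I}_{ij}-r_{ij}|\leqq\frac{Cs}{\varepsilon\sqrt{Np^\circ_i}}. \tag{8}$$

Player II obtains the corresponding estimates $f^{\rm II}$ of $A^Tp^\circ$ and $A^{\rm II}$ of $A$.

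*Reception of $w$ bits* (one block). For each stratum in which some row is not constant, fix $i,j,j'$ with $r_{ij}>r_{ij'}$, taking $i\in R$ if possible. Divide the block into $2w$ stretches of $L=\lfloor N/(2w)\rfloor$ rounds. Player II sends the bit 1 by playing $q^{(j)}$ and $q^{(j')}$ in two successive stretches, and the bit 0 by reversing the order. Player I compares his two measurements of the $i$-th coordinate. Their means differ by $\varepsilon(r_{ij}-r_{ij'})$. So, if the measurements obey (7), all bits are read correctly as soon as

$$L\varepsilon^2p_i^\circ/s^2 \tag{9}$$

exceeds a constant depending on the game.

An epoch has five steps.

*Step* 1. The players make a survey with amplitude $\varepsilon_s(1/3)$. Player I takes the largest $\nu$ for which

$$D^{\rm I}=\{B\in X_\nu;\ \|B-A^{\rm I}\|\leqq1/s\}$$

is not empty. He chooses a point of $D^{\rm I}$ and acts for the rest of the epoch as if $A$ lay in the stratum of that point. Player II does the same with his own data. Below, $k,R,K$ refer to the adopted stratum, and the amplitude is $\varepsilon=\varepsilon_s(a_k)$.

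*Step* 2. The players make a second survey. From now on $f^{\rm I},A^{\rm I},f^{\rm II},A^{\rm II}$ denote its results.

*Step* 3 (one block, idle unless $k=3$). If $k=3$, some row in $R$ or some column in $K$ is not constant. Otherwise all these rows and columns would have one common value throughout the stratum, and $\sigma$ would be constant there by (B). Suppose that some row in $R$ is not constant; if there is none, exchange the roles of the players.

Put $s'=\lfloor\gamma s\rfloor$, $N'=2^{s'}$ and $\varepsilon'=\varepsilon_{s'}(a_3)$. Consider the first block of Step 2 of the earlier epoch $s'$. Player II lists the rounds of that block in which he chose a column outside $K$, together with the columns chosen. He sends the list in $(s+l+1)\lceil2N'\varepsilon'\rceil$ bits, which suffice if it has at most $2N'\varepsilon'$ items. For every corner entry $(i,j)$, player I forms from that block the median of $s'^2$ group means of

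$$ml\,\varepsilon'^{-2}\,1\{x_t=i,\ y_t=j\}\,\xi[t]. \tag{10}$$

We call these the *corner estimates*.

*Step* 4 (two blocks). Player II sends $q^\circ,f^{\rm II},A^{\rm II}$ and his corner estimates, if he has any. Each number is clipped to $[-N,N]$ and rounded to a multiple of $1/N$, so that $O(s)$ bits suffice. This block is idle if all rows are constant. In the second block player I does the same.

*Step* 5. Player I chooses $B=(b_{ij})\in D^{\rm I}$ subject to the following requirements, using the numbers he has received.

- If $k\leqq1$: $\|Bq^\circ-f^{\rm I}\|\leqq\varepsilon$ and $\|B^Tp^\circ-f^{\rm II}\|\leqq\varepsilon$.
- If $k=2$: $|b_{ij}-A^{\rm I}_{ij}|\leqq\varepsilon$ for $i\in R$, and $|b_{ij}-A^{\rm II}_{ij}|\leqq\varepsilon$ for $j\in K$.
- If $k=3$: the same as for $k=2$, and each corner entry of $B$ is within $\varepsilon$ of its corner estimate.

If all rows are constant, he requires instead that $|b_{ij}-f_i^{\rm I}|\leqq\varepsilon$ for all $i,j$. If the requirements cannot be met, he drops them. His next centre is the first component of $\sigma(B)$. Player II acts symmetrically.

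A point of a compact set is always chosen as the lexicographically least one. If an operation cannot be carried out, as may happen for small $s$ or after an error, its output is taken to be zero.

THEOREM 1. *Let $\sigma$ be any selection rule. Let the game satisfy* (1), *and let $A$ lie in a stratum of order $k$. Then, for any initial centres, the above algorithm satisfies*

$$d[n]=O\big(n^{-a_k}\log^4n\big)\quad\text{w. p. 1},\qquad \mathrm E\,d^2[n]=O\big(n^{-2a_k}\log^8n\big). \tag{11}$$

PROOF. Let $M$ be the stratum of $A$ and put $a=a_k$. Constants, and the meaning of "large", may depend on the game.

Suppose that $s$ is large and that the measurements of Step 1 obey (7). Since $p_i^\circ\geqq\varepsilon/m$ and $N\varepsilon^3=s^{12}$ in that step, (8) gives $\|A^{\rm I}-A\|\leqq1/s$, whatever the centres are. Let $A\in X_\nu\setminus X_{\nu+1}$. As $X_{\nu+1}$ is closed, player I finds this $\nu$, and

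$$A\in D^{\rm I}\subset\{B\in M;\ \|B-A\|\leqq2/s\}. \tag{12}$$

The same holds for player II. Thus both adopt $M$ and follow the same schedule. Moreover, the next centres have the supports $R,K$ and lie within $C/s$ of $\sigma(A)$.

Call an epoch *good* if the following hold.

- The measurements of Step 1, and then all its other measurements, obey (7).
- If its centres have the supports $R,K$, then in the first block of Step 2 each player leaves his support at most $2N\varepsilon$ times, and the medians (10) belonging to this block obey (7).

The strategies of each stretch are fixed before it begins. By (7) and Chernoff's bound, epoch $s$ therefore fails to be good with probability at most

$$CNe^{-s^2/8}+2e^{-N\varepsilon_s(a)/3}\leqq C2^{-4s}. \tag{13}$$

In a good epoch with $s$ large, the messages of Step 4 arrive correctly, because (9) is at least a constant times $N\varepsilon^3/s^3\geqq s^9$. Also, the errors of $f^{\rm I}$ and $f^{\rm II}$ and the rounding errors are $o(\varepsilon)$.

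Let $\Delta_s$ be the distance from the pair of centres of epoch $s$ to $\sigma(A)$. We claim that, if $s$ is large and all epochs from $\lfloor s/2\rfloor$ to $s$ are good, then

$$\Delta_{s+1}\leqq C\varepsilon_s(a). \tag{14}$$

If all rows are constant, $A$ meets the special requirement of player I in Step 5. His matrix $B$, and hence his new centre, then have error at most $C\varepsilon$. The same applies to player II if all columns are constant. It remains to treat the three ordinary requirements.

Let $k\leqq1$. In a good epoch $t$ with $t$ large, $A$ meets the requirements. Hence the chosen $B$ satisfies, by (12),

$$\|(B-A)q^*\|\leqq\|(B-A)q^\circ\|+\|B-A\|\,\|q^\circ-q^*\|\leqq C\varepsilon_t(a)+2\Delta_t/t,$$

and the same bound holds for $(B-A)^Tp^*$. Lemma 2 gives $\Delta_{t+1}\leqq C\varepsilon_t(a)+\Delta_t/4$. Since $\varepsilon_{t-1}(a)\leqq2\varepsilon_t(a)$, iteration from $\lfloor s/2\rfloor$ to $s$ proves (14).

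Let $k=2$. As epoch $s-1$ is good, $p_i^\circ$ for $i\in R$ and $q_j^\circ$ for $j\in K$ are bounded away from zero. By (8), the entries used in Step 5 have error at most $Cs/(\varepsilon\sqrt N)=o(\varepsilon)$. So $A$ meets the requirements, $\|\Lambda_2(B-A)\|\leqq C\varepsilon$, and Lemma 2 proves (14).

Let $k=3$. Since $a_3<a_2$, the preceding argument covers all entries outside the corner. The epochs $s'-1$ and $s'$ are good, so the list of Step 3 fits into its message. By (5), the message has

$$O(sN'\varepsilon')=O(s^5N^{1-2a})$$

bits. Hence $L\geqq cN^{2a}/s^5$ with $c>0$. The receiver uses a strategy in his support, so (9) is at least a constant times $s$, and the list arrives correctly. The variables (10) have mean $r_{ij}$ and second moment at most $C/\varepsilon'^2$. By (5) and (7), the corner estimates have error at most

$$\frac{Cs'}{\varepsilon'\sqrt{N'}}\leqq Cs^{-3}N^{-\gamma(1-2a)/2}=Cs^{-3}N^{-a}=o(\varepsilon).$$

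Thus $A$ meets the requirements, $\|B-A\|\leqq C\varepsilon$, and (14) follows.

If epoch $s+1$ is also good, every strategy played in it is within $C\varepsilon_{s+1}(a)$ of its centre. By (13) and (14), we therefore have $d[n]\leqq C\varepsilon_s(a)$ throughout epoch $s+1$, except on an event of probability at most $C2^{-2s}$. In that epoch $n$ is of order $2^s$. The Borel–Cantelli lemma and the bound $d[n]\leqq2$ now give (11).

## 5. Lower bound for the rate of convergence

We write $\mathcal I$ for mutual information, with natural logarithms. The next lemma is a second-moment counterpart of the data processing inequalities for unbiased variables in [8] and for rare events in [9]. We need a version in which the rarity changes with time, and we prove it directly.

LEMMA 3. *Let $\alpha,\beta,\Pi$ be finite-valued random sequences of length $n$, and put $\Pi^t=(\Pi_1,\cdots,\Pi_t)$. Let $1/2\geqq\omega_1\geqq\cdots\geqq\omega_n>0$ and $\kappa>0$ be constants. Suppose that, for every $t$,*

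(*a*) *given $\Pi^t,\alpha_{<t},\beta_{<t}$, the variables $\alpha_t,\beta_t$ are independent, and each takes the values $1,-1,0$ with probabilities $\omega_t/2,\ \omega_t/2,\ 1-\omega_t$;*

(*b*) *$\alpha$ and $\beta$ are conditionally independent given $\Pi^t$;*

(*c*) *given $\alpha,\beta,\Pi^{t-1}$, every value of $\Pi_t$ has probability at least $\kappa$.*

*Let $Z=\sum_tc_t\alpha_t\beta_t$, where $c_t$ is a function of $\Pi_t$ and $|c_t|\leqq1$. Then, for $0\leqq n_1<n$,*

$$\mathrm E\big(\mathrm E[Z\mid\alpha,\Pi]\big)^2\leqq2\sum_{t\leqq n_1}\omega_t^2+56\kappa^{-2}\,\omega_{n_1+1}\,\mathcal I(\alpha,\beta;\Pi). \tag{15}$$

PROOF. We predict $\alpha$ forwards and $\beta$ backwards:

$$u_t=\mathrm E[\alpha_t\mid\alpha_{<t},\Pi],\qquad U_t=\mathrm E[\alpha_t^2\mid\alpha_{<t},\Pi],$$

$$w_t=\mathrm E[\beta_t\mid\beta_{>t},\Pi],\qquad W_t=\mathrm E[\beta_t^2\mid\beta_{>t},\Pi].$$

Put $D_t=(\alpha_t-u_t)(\beta_t-w_t)$ and $D=\sum_tc_tD_t$. By (*b*), $\mathrm E[D\mid\alpha,\Pi]=0$.

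Given $\Pi$, the variable $D_t$ is orthogonal to $D_s$ and to $\alpha_s\beta_s$ for $s\neq t$. For $s<t$ this is due to its first factor, and for $s>t$ to its second. Further,

$$\mathrm E[D_t\alpha_t\beta_t\mid\Pi]=\mathrm E[D_t^2\mid\Pi]=\mathrm E[(U_t-u_t^2)(W_t-w_t^2)\mid\Pi].$$

By (*a*), the terms of $Z$ are martingale differences, so $\mathrm EZ^2=\sum_t\mathrm E\,c_t^2U_tW_t$. Therefore

$$\mathrm E\big(\mathrm E[Z\mid\alpha,\Pi]\big)^2\leqq\mathrm E(Z-D)^2=\mathrm EZ^2-\mathrm ED^2\leqq\sum_t\mathrm EY_t, \tag{16}$$

where $Y_t=U_tw_t^2+W_tu_t^2$. Since $Y_t\leqq2U_tW_t$, we have $\mathrm EY_t\leqq2\omega_t^2$. We use this for $t\leqq n_1$.

For the other terms, fix $t$ and put $\omega=\omega_t$ and

$$I_t=\mathcal I(\alpha_t;\Pi\mid\alpha_{<t})+\mathcal I(\beta_t;\Pi\mid\beta_{>t}).$$

By (*a*), the $2n$ coordinates of $\alpha$ and $\beta$ are independent. Pinsker's inequality then gives $\mathrm E(u_t^2+w_t^2)\leqq2I_t$.

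Define $U(s),W(s)$ as $U_t,W_t$, with $\Pi^s$ in place of $\Pi$. By (*b*), the sequences $U(s)$, $W(s)$ and $U(s)W(s)$ are martingales for the filtration generated by $(\alpha_{<t},\beta_{>t},\Pi^s)$, and $U(0)=W(0)=\omega$. Let $\tau$ be the first $s$ with $\max\{U(s),W(s)\}>2\omega$. By (*c*) and Bayes' formula, both $U(\tau)$ and $W(\tau)$ are at most $2\omega/\kappa$. If there is no such $s$, then $Y_t\leqq2\omega(u_t^2+w_t^2)$. Optional stopping thus gives

$$\mathrm EY_t\leqq4\omega I_t+2(2\omega/\kappa)^2\,\mathrm P(\tau\leqq n).$$

Let $f(x)$ be the relative entropy of the Bernoulli law of mean $x$ with respect to that of mean $\omega$. For $x\geqq2\omega$, we have $f(x)\geqq x\log(x/\omega)-x+\omega\geqq\omega/3$. The nonnegative submartingale $f(U(s))+f(W(s))$ has final expectation at most $I_t$. Hence $\mathrm P(\tau\leqq n)\leqq3I_t/\omega$, and

$$\mathrm EY_t\leqq28\kappa^{-2}\omega_tI_t.$$

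Finally, $\sum_tI_t=\mathcal I(\alpha;\Pi)+\mathcal I(\beta;\Pi)\leqq2\mathcal I(\alpha,\beta;\Pi)$. With (16), this proves (15).

Let $k\in\{1,2,3\}$ and let $\Theta$ be a compact interval. A $C^1$ family $A(\theta)$, $\theta\in\Theta$, is called a *$k$-curve* if $z(\theta)=\sigma(A(\theta))$ is $C^1$ and, for every $\theta$,

$$z'(\theta)\neq0,\qquad \Lambda_{k-1}A'(\theta)=0, \tag{17}$$

where $\Lambda_{k-1}$ is formed at $A(\theta)$. Along a $k$-curve we take binary payoffs with a fixed $b$. In the rest of this section, $C$ depends only on the curve and on $b$.

LEMMA 4. *Consider a $k$-curve and an algorithm without random numbers. Let $F_n(\theta)$ be the Fisher information about $\theta$ in the record of one player after $n$ rounds. If $k\leqq2$, then*

$$F_n(\theta)\leqq C\sum_{t\leqq n}\mathrm E_\theta\,d^k[t]. \tag{18}$$

*If $k=3$, and $d[t]\leqq\bar d_t$ surely for a positive nonincreasing sequence $\bar d_t$, then for $0\leqq n_1<n$*

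$$F_n(\theta)\leqq C\Big(\sum_{t\leqq n_1}\bar d_t^{\,2}+\bar d_{n_1+1}\sum_{t\leqq n}\bar d_t^{\,2}\Big). \tag{19}$$

PROOF. We treat player I and rescale the payoffs so that $b=1$. Fix $\theta_0$ and put $H=A'(\theta_0)$. We first add auxiliary variables, given which the choices of the two players become independent.

For small $\lambda>0$, put

$$\varphi(i'|i)=(1-\lambda)1\{i'=i\}+\lambda/m,\qquad \psi(j'|j)=(1-\lambda)1\{j'=j\}+\lambda/l.$$

These matrices are close to the identity. Hence there are numbers $\tilde r_{i'j'}\in(-1,1)$ with

$$r_{ij}(\theta_0)=\sum_{i',j'}\varphi(i'|i)\psi(j'|j)\tilde r_{i'j'}.$$

Put $\Gamma(\xi|i',j')=(1+\xi\tilde r_{i'j'})/2$. By compactness, $\lambda$ and a positive lower bound for $\Gamma$ can be chosen independently of $\theta_0$. For $\theta$ near $\theta_0$, let $\Pi_t=(x_t',y_t',\xi[t])$ have, given the past and $(x_t,y_t)=(i,j)$, the law

$$\varphi(i'|i)\psi(j'|j)\Gamma(\xi|i',j')+\frac{\xi\,(r_{ij}(\theta)-r_{ij}(\theta_0))}{2ml}. \tag{20}$$

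Summing over $i',j'$ gives the true law of $\xi[t]$, so the play is unchanged.

From now on we work at $\theta_0$. The score of the enlarged model is $\sum_tg_t(x_t,y_t)$, where

$$g_t(i,j)=\frac{\xi[t]\,h_{ij}}{2ml\,\varphi(x_t'|i)\,\psi(y_t'|j)\,\Gamma(\xi[t]\,|\,x_t',y_t')}.$$

The record of player I is a function of $x=(x_1,\cdots,x_n)$ and $\Pi$. Thus

$$F_n(\theta_0)\leqq\mathrm E\Big(\mathrm E\Big[\sum_tg_t(x_t,y_t)\,\Big|\,x,\Pi\Big]\Big)^2. \tag{21}$$

Put $\Phi_t(i')=\sum_ip_i[t]\varphi(i'|i)$ and $\Psi_t(j')=\sum_jq_j[t]\psi(j'|j)$. Given the past, $\Pi_t$ has the law $\Phi_t\Psi_t\Gamma$. Given also $\Pi_t$, the choices $x_t,y_t$ are independent, with the laws

$$\pi_{ti}=p_i[t]\varphi(x_t'|i)/\Phi_t(x_t'),\qquad \rho_{tj}=q_j[t]\psi(y_t'|j)/\Psi_t(y_t').$$

With $\hat x_{ti}=1\{x_t=i\}-\pi_{ti}$ and $\hat y_{tj}=1\{y_t=j\}-\rho_{tj}$, we write

$$g_t(x_t,y_t)=\zeta_t+\sum_{i,j}g_t(i,j)\hat x_{ti}\hat y_{tj}, \tag{22}$$

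$$\zeta_t=\sum_jg_t(x_t,j)\rho_{tj}+\sum_ig_t(i,y_t)\pi_{ti}-\sum_{i,j}g_t(i,j)\pi_{ti}\rho_{tj}.$$

The $\zeta_t$ are martingale differences, since the other two terms of (22) are. The factors $\varphi,\psi$ in $\pi,\rho$ cancel those in $g_t$. Writing $p=p[t]$ and $q=q[t]$, we obtain

$$|\zeta_t|\leqq C\big(|(Hq)_{x_t}|+|(H^Tp)_{y_t}|+|p^THq|\big),$$

and hence

$$\mathrm E\zeta_t^2\leqq C\,\mathrm E\Big\{\sum_ip_i(Hq)_i^2+\sum_jq_j(H^Tp)_j^2\Big\}\leqq C\,\mathrm E\,d^k[t]. \tag{23}$$

We check the last inequality for the first sum, using (17) and the fact that $p_i\leqq d[t]$ for $i\notin R$. If $k=1$, then $|(Hq)_i|\leqq Cd[t]$ for $i\in R$. If $k=2$, this holds for all $i$. If $k=3$, then in addition $(Hq)_i=0$ for $i\in R$. The second sum is treated in the same way.

Now fix $(i,j)$ with $h_{ij}\neq0$. Choose nonincreasing constants $\omega_t\in(0,1/2]$ with $\pi_{ti},\rho_{tj}\leqq2\omega_t$. For $k\leqq2$, take $\omega_t=1/2$. For $k=3$, the entry $(i,j)$ is in the corner, and we can take $\omega_t=\min\{1/2,C\bar d_t\}$.

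Given $x,y,\Pi$, draw independent variables $\alpha_t,\beta_t\in\{-1,0,1\}$ such that

$$\mathrm P(\alpha_t=\pm1\mid x,y,\Pi)=\tfrac14\big\{\max(\pm\hat x_{ti},0)+2\omega_t-\pi_{ti}(1-\pi_{ti})\big\},$$

and similarly for $\beta_t$ with $\hat y_{tj},\rho_{tj}$. Their conditional means are $\hat x_{ti}/4$ and $\hat y_{tj}/4$. We may regard them as drawn at the end of round $t$.

Given the past and $\Pi_t$, the variable $\max(\pm\hat x_{ti},0)$ has mean $\pi_{ti}(1-\pi_{ti})$. This proves condition (*a*) of Lemma 3. It also shows that $(\alpha_s,\beta_s)_{s\geqq t}$ is independent of $\Pi_t$ and the first $t-1$ rounds taken together.

For a fixed value of $\Pi^t$, the probability of the first $t$ rounds is a function of $(x_s,\alpha_s)_{s\leqq t}$ times a function of $(y_s,\beta_s)_{s\leqq t}$, because each player uses only his own record. With the independence just noted, this proves (*b*). It also shows that $(x,\alpha)$ and $\beta$ are independent given $\Pi$.

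The law of $\Pi_t$ given $\alpha,\beta,\Pi^{t-1}$ is an average of the laws $\Phi_t\Psi_t\Gamma$, which proves (*c*). Let $\Phi^*,\Psi^*$ be formed from $p^*,q^*$. By the chain rule and the convexity of the relative entropy KL,

$$\mathcal I(\alpha,\beta;\Pi)\leqq\sum_t\mathrm E\,\mathrm{KL}(\Phi_t\Psi_t\Gamma\,\|\,\Phi^*\Psi^*\Gamma)\leqq C\sum_t\mathrm E\,d^2[t], \tag{24}$$

since $\Phi^*$ and $\Psi^*$ are bounded away from zero.

Put $Z=\sum_tg_t(i,j)\alpha_t\beta_t$. Then

$$\mathrm E\Big[\sum_tg_t(i,j)\hat x_{ti}\hat y_{tj}\,\Big|\,x,\Pi\Big]=16\,\mathrm E[Z\mid x,\Pi].$$

As $\mathrm E[Z\mid x,\alpha,\Pi]=\mathrm E[Z\mid\alpha,\Pi]$, the second moment of this variable is at most $256\,\mathrm E(\mathrm E[Z\mid\alpha,\Pi])^2$. The coefficients $g_t(i,j)$ are bounded functions of $\Pi_t$. So Lemma 3 and (24) bound it by $C\sum_t\mathrm Ed^2[t]$ when $k\leqq2$, with $n_1=0$, and by the right side of (19) when $k=3$. Summing over $(i,j)$ and using (21)–(23) and $d[t]\leqq2$, we obtain (18) and (19).

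The following theorem shows that, for $k\geqq1$, the exponents of Theorem 1 cannot be improved even on a set of positive measure in a stratum.

THEOREM 2. *Take any learning algorithm, and let the payoffs be binary with a fixed $b$. Let $k\in\{1,2,3\}$. Then, for almost every game on a $k$-curve,*

$$\limsup_{n\to\infty}n^{a_k}d[n]>0\quad\text{w. p. 1}, \tag{25}$$

*and, if $k\leqq2$, also*

$$\limsup_{n\to\infty}n^{2a_k}\,\mathrm E\,d^2[n]>0. \tag{26}$$

*The same holds for almost every matrix with entries in $(-b,b)$ in a stratum of order $k$, with respect to the volume measure of the stratum.*

PROOF. Put $a=a_k$. After subdividing $\Theta$, we may assume that one coordinate of $z'(\theta)$ never vanishes. By symmetry, let it be the derivative of $p_1^*(\theta)$.

Fix a small $\lambda>0$ and an integer $n_0$. Let $G_n(\theta)$ be the event that $d[n]\leqq\lambda^2n^{-a}$ and, in addition,

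$$\sum_{t\leqq n}d^2[t]\leqq\tfrac14n^{1-2a}\quad(k\leqq2),\qquad\qquad d[t]\leqq\tfrac12t^{-a}\ \text{ for }n_0\leqq t\leqq n\quad(k=3).$$

For large $n$, divide $\Theta$ into intervals of length between $\lambda n^{-a}/2$ and $\lambda n^{-a}$. Let $J$ be one of them, take $\theta_0\in J$, and put $(p^0,q^0)=z(\theta_0)$. Since $\lambda$ is small, $\|z(\theta)-z(\theta_0)\|\leqq n^{-a}/4$ on $J$.

We modify the algorithm. Player I switches to $p^0$ for good in the first round $t$ in which his prescribed strategy would violate

$$\sum_{s\leqq t}\|p[s]-p^0\|^2\leqq n^{1-2a}\quad(k\leqq2),\qquad\qquad \|p[t]-p^0\|\leqq t^{-a}\quad(k=3,\ t\geqq n_0).$$

Player II does likewise. This is again a learning algorithm; denote its law by $\mathrm P'_\theta$. For $\theta\in J$, no switch occurs up to round $n$ on a path in $G_n(\theta)$. Hence

$$\mathrm P_\theta(G_n(\theta))\leqq\mathrm P'_\theta\big(|p_1[n]-p_1^*(\theta)|\leqq\lambda^2n^{-a}\big). \tag{27}$$

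Fix the random numbers, if any. We claim that the modified algorithm has

$$F_n(\theta)\leqq Cn^{2a}\qquad(\theta\in J) \tag{28}$$

for large $n$. If $k\leqq2$, then $\sum_{t\leqq n}d^2[t]\leqq Cn^{1-2a}$ surely. For $k=2$, (18) gives $F_n\leqq Cn^{1/2}$. For $k=1$, (18) and the Schwarz inequality give $F_n\leqq Cn^{2/3}$. If $k=3$, we use (19) with $\bar d_t=2$ for $t<n_0$, $\bar d_t=2t^{-a}$ for $t\geqq n_0$, and $n_1=\lfloor n^\gamma\rfloor$. By (5),

$$F_n\leqq C\big(n_0+n^{\gamma(1-2a)}+n^{1-2a-\gamma a}\big)=C(n_0+2n^{2a}).$$

This proves (28).

The derivative in $\theta$ of the law of the record has $\ell^1$-norm at most $\sqrt{F_n(\theta)}$. So the laws of $p[n]$ under $\mathrm P'_\theta$ and $\mathrm P'_{\theta_0}$ differ by at most $C\lambda$ in total variation. This remains true after averaging over the random numbers. We may therefore replace $\mathrm P'_\theta$ by $\mathrm P'_{\theta_0}$ in (27) at the cost of $C\lambda$.

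For a given value of $p_1[n]$, the set of $\theta$ with $|p_1[n]-p_1^*(\theta)|\leqq\lambda^2n^{-a}$ has length at most $C\lambda^2n^{-a}\leqq C\lambda|J|$. Integrating over $J$ and summing over the intervals, we get

$$\int_\Theta\mathrm P_\theta(G_n(\theta))\,d\theta\leqq C\lambda \tag{29}$$

for large $n$, with $C$ independent of $\lambda$ and $n_0$.

On a path with $d[n]=o(n^{-a})$, the event $G_n(\theta)$ holds for all large $n$, provided that $n_0$ is large. We apply Fatou's lemma to (29), and then let $n_0\to\infty$ and $\lambda\to0$. This gives

$$\int_\Theta\mathrm P_\theta\big(d[n]=o(n^{-a})\big)\,d\theta=0,$$

which is (25). If $k\leqq2$ and $\mathrm E_\theta d^2[n]=o(n^{-2a})$, then $\mathrm P_\theta(G_n(\theta))\to1$ by Markov's inequality. By (29), such $\theta$ form a null set, which is (26).

Finally, let $M$ be a stratum of order $k\geqq1$. By Lemma 1, the kernels of $\Lambda_{k-1}$ form a $C^1$ subbundle of the tangent bundle of $M$. By the definition of the order, $d\sigma$ vanishes identically on none of its fibres. So every point has a neighbourhood with a $C^1$ vector field $H$ such that $\Lambda_{k-1}H=0$ and $d\sigma(H)\neq0$. Its integral curves are $k$-curves. Fubini's theorem, in coordinates that straighten the field, proves the last assertion.

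## 6. The three classical rules

We first identify the limit point of [1]. It is the limit of the saddle points of

$$p^TAq-\frac{\delta}{2}\big(\|p\|^2-\|q\|^2\big)\qquad\text{subject to }p_i,q_j\geqq\varepsilon,$$

as $\varepsilon,\delta\to0$ with $\varepsilon/\delta\to\mu$. By Lemma 1 of [1], this limit exists and is a saddle point of $A$.

Substitute $p=\varepsilon\mathbf 1+(1-m\varepsilon)x$ and $q=\varepsilon\mathbf 1+(1-l\varepsilon)y$, where $x,y$ are mixed strategies. Up to an additive constant, the function becomes $c\,x^TAy-\delta f(x)+\delta g(y)$. Here $c>0$, and $f,g$ converge uniformly to the two functions minimized in (2), with $h_1$ and $h_2$ equal to $\|\cdot\|^2/2$. Let $(\bar x,\bar y)$ be its saddle point. For $(x,y)\in P^*(A)\times Q^*(A)$ we have $x^TA\bar y\geqq\bar x^TAy$, so the saddle point inequalities give

$$f(\bar x)+g(\bar y)\leqq f(x)+g(y).$$

Passing to the limit, we see that the point learned in [1] is given by the regularized rule (2).

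THEOREM 3. *Put*

$$a=\frac13\ \text{ for the proper rule},\qquad a=\frac14\ \text{ for a regularized rule},\qquad a=\frac1{3+\sqrt3}\ \text{ for the minimax regret rule}.$$

*In every game satisfying* (1), *the algorithm of Section 4 has $d[n]=O(n^{-a}\log^4n)$ w. p. 1 and $\mathrm E\,d^2[n]=O(n^{-2a}\log^8n)$.*

*Conversely, every learning algorithm has $\limsup n^ad[n]>0$ w. p. 1 in some game with binary payoffs, of size $2\times3$, $3\times2$ and $3\times3$, respectively. For the first two rules, $\limsup n^{2a}\mathrm E\,d^2[n]>0$ in the same game.*

PROOF. By Theorems 1 and 2, it suffices to bound the orders by $k=1,2,3$, respectively, and to exhibit a $k$-curve.

*Proper rule.* Let $H\in T_AM$ with $\Lambda_1H=0$, and let $\dot p$ be the derivative of $p^*$ in the direction $H$. Then $\dot p$ vanishes outside $R$ and has sum zero, and the derivative of $A^Tp^*$ is $A^T\dot p$. By Lemma 1 (*a*), equal coordinates of $A^Tp^*$ have equal derivatives. So, for small $|t|$, the vector $p^*+t\dot p$ is a strategy, and the increasing rearrangement of $A^T(p^*+t\dot p)$ is affine in $t$. It has a lexicographic maximum at $t=0$, hence is constant. The rule for ties now gives $\dot p=0$. The same argument applies to $q^*$, so the order is at most 1.

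For $|\theta|\leqq1/2$, take

$$A(\theta)=\begin{pmatrix}0&2+\theta&1\\0&1+\theta&2\end{pmatrix}.$$

Here $q^*=\mathbf e_1$, and $p_1^*=(1-\theta)/2$ equalizes the last two columns. Since $\Lambda_0A'(\theta)=0$, this is a 1-curve.

*Regularized rule.* Let $A,B\in M$ differ only in corner entries. Then $A^Tp=B^Tp$ for $p$ supported in $R$, and $Aq=Bq$ for $q$ supported in $K$. Hence $\sigma(A)$ and $\sigma(B)$ are saddle points of both games, and at these points the functions in (2) are the same for both games. By strict convexity, $\sigma(A)=\sigma(B)$. Now $\Lambda_2$ is one fixed linear map, of constant rank on $M$. So every tangent vector in its kernel is tangent to a curve in $M$ along which only corner entries change. Thus the order is at most 2.

For $m=3$, let $p(\theta)$ be a regular $C^2$ arc of a level curve of $h_1$ inside the simplex, away from the minimum point. Let $g(\theta)\neq0$ be the gradient of $h_1$ at $p(\theta)$ within the plane of the simplex. Put

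$$c=g-(g^Tp)\mathbf 1,\qquad A(\theta)=\big(c(\theta),\,-c(\theta)\big).$$

Then $c\neq0$ and $c^Tp=0$, so $c$ has coordinates of both signs. Hence $q^*=(1/2,1/2)^T$, and $P^*(A(\theta))$ consists of the strategies $x$ with $c^Tx=0$, that is, $g^T(x-p)=0$. As $A(\theta)\mathbf 1=0$, convexity gives $p^*=p(\theta)$.

Along the level curve, $c^Tp'=0$. Differentiating $c^Tp=0$, we get $c'^Tp=0$. Also $A'(\theta)q^*=0$. Thus $\Lambda_1A'(\theta)=0$, and this is a 2-curve.

*Minimax regret rule.* Every order is at most 3. For $|\theta|\leqq1/2$, take

$$A(\theta)=\begin{pmatrix}0&2&1\\0&1&2\\-1&3+\theta&3\end{pmatrix}.$$

Here $Q^*=\{\mathbf e_1\}$ and $P^*=\{p;\ p_3=0\}$. On $P^*$, the regrets in the three columns are $0$, $2+\theta-p_1$ and $1+p_1$. So $p_1^*=(1+\theta)/2$, with $R=\{1,2\}$ and $K=\{1\}$. Only a corner entry depends on $\theta$, and this is a 3-curve. This completes the proof.

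Some questions remain. We have not determined the logarithmic factors, the optimal rate on strata of order 0, or the optimal mean square rate on strata of order 3. The constants in (11) depend on the game, and we make no claim about the computational cost of the algorithm.
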